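# Gradual Self-Training Revisited: Square-Root Error Accumulation and Second-Order Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a classifier from a labeled source to an unlabeled target through $T$ domains with $n$ unlabeled samples each. Wang, Li and Zhao (2022) bounded the target error of gradual self-training by $\varepsilon_0+O(T\Delta+T/\sqrt n)+\widetilde O(1/\sqrt{nT})$, where $\varepsilon_0$ is the source error and $\Delta$ is the average Wasserstein shift. We improve both leading terms by regularizing each self-training step. For every convex class with sequential Rademacher complexity $\widetilde O(m^{-1/2})$ at horizon $m$, including norm-bounded neural networks, the sampling term drops to $\widetilde O(\sqrt{T/n})$. For smooth rotation-invariant classes, the shift term becomes $O(T\Delta_\parallel+T\Delta_\perp^2)$, so motion orthogonal to the span of the data is charged only at second order. For linear models, both improvements hold for the original algorithm with minimum-norm tie-breaking.

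Lower bounds show that $T/\sqrt n$ is unavoidable under arbitrary tie-breaking, and that $\sqrt{T/n}$ is unavoidable for the regularizers we consider. On paths that move orthogonally to the data, the worst-case optimal number of domains for linear self-training has order $n^{1/3}$. Such a path can give vanishing error when the Wasserstein geodesic gives constant error.

## 1 Introduction

A classifier trained on one distribution often fails on a distant one. GDA supplies unlabeled samples from a chain of distributions that leads from the first to the second in small steps. Its standard algorithm is *gradual self-training* (Kumar et al., 2020), in which the current model labels the next sample and a new model is fitted to those labels.

The guarantee of Kumar et al. grows exponentially with $T$. Wang et al. (2022) analyzed real-valued pseudo-labels with a Lipschitz loss and obtained

$$\varepsilon_T(h_T)\le \varepsilon_0(h_0)+O\Big(T\Delta+\frac{T}{\sqrt n}\Big)+\widetilde O\Big(\frac1{\sqrt{nT}}\Big).\tag{1}$$

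The journal version (He et al., 2024) has the same rate.

This bound pays a full estimation error in every round, so it is vacuous once $T\gtrsim\sqrt n$. It also pays for the entire path length $T\Delta$. The unadapted classifier already satisfies $\varepsilon_T(h_0)\le\varepsilon_0(h_0)+O(T\Delta)$, so (1) cannot show that adaptation helps. We therefore ask:

> *How fast does the sampling error of gradual self-training accumulate? Which part of the shift does it have to pay for, and what does this imply about the best path?*

We answer these questions for self-training with a fixed regularizer that does not depend on the data. Our bound has the form

$$\varepsilon_T(h_T)\le \varepsilon_0(h_0)+O\big(T\Delta_\parallel+T\Delta_\perp^2\big)+\widetilde O\Big(\sqrt{\frac Tn}\Big).\tag{2}$$

Here $\Delta_\parallel$ measures label changes and motion inside the span of the current data, and $\Delta_\perp$ measures motion orthogonal to that span. The split requires a smooth, rotation-invariant class. Without that assumption, (2) holds with $T\Delta$ as the shift term.

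The proof has two parts. First, a student can move away from its teacher only by lowering the regularizer. Since the regularizer is bounded, all rounds share one budget for their *squared* errors. Second, a regularized student is flat in directions that its sample does not explore, so a small shift in those directions barely changes its predictions.

Along a smooth path of fixed length, $T\Delta_\perp^2=O(1/T)$. Thus (2) has a term that decreases with $T$ and a term that increases with it. We prove matching lower bounds for both terms for linear models.

## 2 Related Work

**Self-Training.** Mobahi et al. (2020) showed that repeated self-distillation on a fixed sample amplifies regularization. Closest to our linear results is the work of Wu et al. (2026). They derive deterministic equivalents for iterated ridge and minimum-norm self-training with well-conditioned Gaussian covariates, and describe the minimum-norm iteration as a product of projections. Our Theorem 3(ii) is a bounded, finite-sample analogue of their "signal forgetting" calculation. Products of projections also underlie the analysis of continual regression by Evron et al. (2022). Our sampling bound holds for arbitrary bounded distributions and for nonlinear classes.

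**Gradual Domain Adaptation.** Several works construct intermediate domains (He et al., 2024; Zhuang et al., 2024; Chen et al., 2026), and paths of subspaces go back to Gopalan et al. (2011). Saberi et al. (2024) eliminate error propagation with a distributionally robust algorithm, assuming that all domains belong to a known family that is compatible with the classifiers. We assume no margin, separability or generative model. To our knowledge, (1) is the best previous bound for gradual self-training at this level of generality.

**Techniques.** The link between martingale inequalities and uniformly convex regularizers is due to Pisier (1975) and Srebro et al. (2011). Lemma 2 is a finite-horizon, symmetry-preserving version of it, built from the potentials of Rakhlin et al. (2012). Proposition 1 combines the energy inequality for proximal steps (Ambrosio et al., 2008) with replace-one stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Ch. 13). That slowly turning projections carry a vector along is known in physics as a Zeno effect (Aharonov and Vardi, 1980).

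## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on the input space. For a sample $S=(x_1,\dots,x_n)$, put $\langle f,g\rangle_S=\frac1n\sum_i f(x_i)g(x_i)$ and $\|f\|_S^2=\langle f,f\rangle_S$. For a distribution $\mu$, put $\|f\|_\mu^2=\mathbb E_\mu f(x)^2$.

### 3.1 Problem Setup

The input space $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. Labels and predictions lie in a compact interval $\mathcal Y\supseteq\{-1,1\}$. The domains $\mu_0,\dots,\mu_T$ are distributions on $\mathcal X\times\mathcal Y$, and $\varepsilon_t(h)=\varepsilon_{\mu_t}(h)=\mathbb E_{\mu_t}\ell(h(x),y)$.

For $t\ge1$, the sample $S_t$ consists of $n$ i.i.d. inputs from $\mu_t$. These samples are independent of one another and of the source classifier $h_0\in\mathcal H$, which we treat as fixed.

**Assumption 1 (Lipschitz Classifiers and Loss).** Every $h\in\mathcal H$ is $R$-Lipschitz, and $\ell$ is $\rho$-Lipschitz in each argument.

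**Assumption 2 (Convex Class).** $\mathcal H$ is convex and closed under uniform limits.

Assumption 1 is that of Wang et al. Assumption 2 can always be met by training over the closed convex hull of $\mathcal H$. This preserves $R$, the complexity in Definition 3, and Assumption 3 below. By the Arzelà–Ascoli theorem, $\mathcal H$ is compact.

**Definition 1 (Distribution Shifts).** For $p\ge1$, let $\Delta=\frac1T\sum_{t=1}^TW_p(\mu_{t-1},\mu_t)$, where $W_p$ is the Wasserstein distance for the Euclidean metric on $\mathcal X\times\mathcal Y$.

**Definition 2 (Tangential and Normal Shifts).** A *splitting of thickness* $\sigma\ge0$ consists of:

- linear subspaces $V_0=\mathbb R^d,V_1,\dots,V_{T-1}$, with $\operatorname{dist}(x,V_t)\le\sigma$ for $\mu_t$-almost every $x$;
- a coupling $\pi_t$ of $(x,y)\sim\mu_{t-1}$ and $(x',y')\sim\mu_t$ for each $t\ge1$.

Let $P_t$ be the orthogonal projection onto $V_t$, let $P_t^\perp=I-P_t$, and write $v=x'-x$. Define

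$$\Delta_\parallel=\frac1T\sum_{t=1}^T\mathbb E_{\pi_t}\big\|(P_{t-1}v,\;y'-y)\big\|,\qquad \Delta_\perp^2=\frac1T\sum_{t=1}^T\mathbb E_{\pi_t}\|P_{t-1}^\perp v\|^2 .$$

Optimal couplings give $\Delta_\parallel\le\Delta$. Taking every $V_t=\mathbb R^d$ gives $\sigma=\Delta_\perp=0$. The learner does not need to know the splitting.

### 3.2 Gradual Self-Training

Wang et al. study the update

$$h_t\in\arg\min_{f\in\mathcal H}\sum_{x\in S_t}\ell\big(f(x),h_{t-1}(x)\big).\tag{3}$$

Their proof uses that $h_t$ agrees with $h_{t-1}$ on $S_t$. When $\ell(\cdot,y)$ is minimized at $y$, every such interpolant solves (3). We will see that the choice among these interpolants determines the rate. We study the regularized update

$$h_t=\arg\min_{f\in\mathcal H}\ \tfrac12\|f-h_{t-1}\|_{S_t}^2+\lambda\Psi(f).\tag{4}$$

The student sees only the current pseudo-labeled sample, and its error is still measured by $\ell$. For linear models with $\Psi=\|w\|^2/2$, the update is ridge regression.

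## 4 Theoretical Analyses

We start from the identity

$$\varepsilon_T(h_T)-\varepsilon_0(h_0)=\sum_{t=1}^T\big[\varepsilon_t(h_{t-1})-\varepsilon_{t-1}(h_{t-1})\big]+\sum_{t=1}^T\big[\varepsilon_t(h_t)-\varepsilon_t(h_{t-1})\big].\tag{5}$$

The first sum is the cost of the shifts, and the second is the cost of retraining. All proofs are in Appendix A.

### 4.1 Error Difference over Tangential and Normal Shifts

The next assumption is used only to improve the shift term.

**Assumption 3 (Isotropy and Smoothness).** $\mathcal X$ is the unit ball. For every $h\in\mathcal H$ and orthogonal $U$, we have $h\circ U\in\mathcal H$. Every $h\in\mathcal H$ has a $\beta$-Lipschitz gradient.

For a subspace $V$ with projection $P$, let $Q=2P-I$ be the reflection that fixes $V$. Define

$$h^\pm=\tfrac12(h\pm h\circ Q),\qquad \kappa_V(h)=\sup_{x\in\mathcal X}\|\nabla h^-(x)\|.$$

**Lemma 1 (Error Difference).** Under Assumption 1,

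$$|\varepsilon_\nu(h)-\varepsilon_\mu(h)|\le\rho\sqrt{R^2+1}\,W_p(\mu,\nu).\tag{6}$$

Suppose also that Assumption 3 holds and that $\operatorname{dist}(x,V)\le\sigma$ almost surely under $\mu$. Then, for any coupling of $(x,y)\sim\mu$ and $(x+v,y')\sim\nu$,

$$|\varepsilon_\nu(h)-\varepsilon_\mu(h)|\le\rho\,\mathbb E\Big[\sqrt{R^2+1}\,\|(Pv,y'-y)\|+\big(\kappa_V(h)+\beta\sigma\big)\|P^\perp v\|+\frac\beta2\|P^\perp v\|^2\Big].\tag{7}$$

Inequality (6) is the error-difference lemma of Wang et al. The refinement (7) is useful when $\kappa_V(h)$ is small, and we show next that regularized students have this property.

### 4.2 A Dissipation View of GDA

**Definition 3 (Sequential Rademacher Complexity; Rakhlin et al., 2015).** For independent uniform signs $\zeta_i$, let

$$\mathcal R^{\rm seq}_m(\mathcal H)=\sup_{\mathbf x}\ \mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\zeta_i\,h\big(\mathbf x_i(\zeta_1,\dots,\zeta_{i-1})\big),$$

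where $\mathbf x$ ranges over $\mathcal X$-valued binary trees of depth $m$. Put

$$B=\max_{1\le m\le nT}\sqrt m\,\mathcal R_m^{\rm seq}(\mathcal H).$$

Wang et al. use this complexity to bound a deviation term. We use it to build a regularizer.

**Definition 4 (Admissible Regularizer).** Let $D\ge B^2$ and $0\le\alpha\le\sqrt{D/(nT)}$. A function $\Psi:\mathcal H\to[0,D]$ is *$(D,\alpha)$-admissible* if:

1. it is strictly convex and lower semicontinuous;
2. $\Psi\big(\frac{f+g}2\big)\le\frac{\Psi(f)+\Psi(g)}2-\frac18\|f-g\|_\infty^2$ whenever $\|f-g\|_\infty\ge\alpha$;
3. $\Psi(h\circ U)=\Psi(h)$ for every orthogonal $U$ that preserves both $\mathcal X$ and $\mathcal H$.

**Lemma 2 (Existence of a Regularizer).** Under Assumptions 1 and 2, there is an admissible regularizer with $D=(64+3\log_4(nT))B^2$. It depends only on $\mathcal H$ and $nT$.

**Example 1 (Linear Models).** Let $\mathcal H=\{\langle w,\cdot\rangle:\|w\|\le R\}$ on the unit ball. Then $B=R$, the function $\|w\|^2/2$ is $(R^2,0)$-admissible, and Assumption 3 holds with $\beta=0$.

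**Example 2 (Neural Networks).** Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. On the unit ball, define

$$\mathcal N_1=\{\langle u,\cdot\rangle:\|u\|\le R_1\},\qquad\mathcal N_{i+1}=\Big\{\sum_jw_j\,\phi\circ f_j:\ f_j\in\mathcal N_i,\ \|w\|_1\le R_{i+1}\Big\}.$$

Let $\mathcal H$ be the closure of $\mathcal N_L$, and let $R=\prod_iR_i$. This class is convex and invariant under orthogonal maps. For fixed depth $L$, the layerwise contraction bound of Rakhlin et al. (2015), also used in Example 2 of Wang et al., gives

$$\mathcal R_m^{\rm seq}(\mathcal H)=O\Big(R\sqrt{\log^{3(L-1)}(2m)/m}\Big).$$

Hence $D=O(R^2\log^{3L-2}(2nT))$. If $\phi'$ is Lipschitz, as for tanh, the chain rule gives Assumption 3 with $\beta$ independent of the width and of $d$.

For the next three results, assume Assumptions 1 and 2, let $\Psi$ be $(D,\alpha)$-admissible, and let $\lambda\ge4/n$.

**Proposition 1 (Dissipation and Stability).** Let $f$ be the result of one step of (4), with a fixed teacher $h\in\mathcal H$ and an i.i.d. sample $S$ from $\mu$. Then

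$$\|f-h\|_S^2\le\lambda\big(\Psi(h)-\Psi(f)\big),\qquad \mathbb E\|f-h\|_\mu^2\le5\big(\mathbb E\|f-h\|_S^2+\alpha^2\big).\tag{8}$$

The first inequality telescopes over the rounds. The second transfers it to the population with a *multiplicative* loss, apart from the small term $\alpha^2$. An additive loss of order $1/n$ per round would lead back to $T/\sqrt n$.

**Proposition 2 (Accumulated Retraining Error).** Let $A_t=\mathbb E_{\mu_t}|h_t(x)-h_{t-1}(x)|$. For $\delta\in(0,1)$, let

$$\Gamma=\min\{T,\lceil\log(2/\delta)\rceil\}\cdot\big(25+\log(2T/\delta)\big).$$

Then $\mathbb E\sum_tA_t\le\frac52\sqrt{T\lambda D}$. With probability at least $1-\delta$, $\sum_tA_t\le\sqrt{T\lambda D\Gamma}$.

**Proposition 3 (Students Are Flat in Normal Directions).** Suppose that Assumption 3 holds and that every point of $S$ is within $\sigma$ of $V$. Let $f$ be the student of $h$ on $S$. If $\sigma=0$, then $\kappa_V(f)=0$. In general, for every $q\in(0,1]$,

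$$\kappa_V(f)\le\frac{2\sigma\|f-h\|_S/\lambda+\alpha}{q^2}+3\beta q .$$

### 4.3 Generalization Bound for Gradual Self-Training

**Theorem 1 (Generalization Bound).** Suppose that Assumptions 1 and 2 hold. Run (4) with a $(D,\alpha)$-admissible $\Psi$ and $\lambda\ge4/n$. With probability at least $1-\delta$, all of the following hold.

**(a)** Without further assumptions,

$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\;T\Delta+\rho\sqrt{T\lambda D\Gamma}.$$

**(b)** Under Assumption 3, for every splitting,

$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\Big[\sqrt{R^2+1}\;T\Delta_\parallel+\frac\beta2\,T\Delta_\perp^2+\theta\,T\Delta_\perp+\sqrt{T\lambda D\Gamma}\Big].$$

Here $\theta=0$ if $\sigma=0$. Otherwise,

$$\theta=\beta\sigma+\omega+4(\beta^2\omega)^{1/3},\qquad\omega=2\sigma\sqrt{D/(\lambda T)}+\alpha.$$

**(c)** For the networks of Example 2, including ReLU networks, and every splitting with $\sigma=0$ and $d-\dim V_t\ge k\ge1$ for all $t\ge1$,

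$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\Big[\sqrt{R^2+1}\;T\Delta_\parallel+\frac{R}{\sqrt k}\,T\Delta_\perp+\sqrt{T\lambda D\Gamma}\Big].$$

With $\lambda=4/n$ and the regularizer of Lemma 2, the last term in each bound is $\widetilde O(\rho B\sqrt{T/n})$.

**Remark.** Part (b) with $\sigma=0$ is (2). The case $\sigma>0$ covers full-dimensional data that lie near a subspace. Taking $\lambda=\max\{4/n,\sigma/T\}$ gives $\omega\le2\sqrt{\sigma D}+\alpha$ and $\sqrt{T\lambda D}\le2\sqrt{TD/n}+\sqrt{\sigma D}$. For a fixed path length, the extra cost therefore vanishes as $\sigma,\alpha\to0$.

For linear models, the original update (3) suffices once its ties are broken by the norm.

**Theorem 2 (Minimum-Norm Self-Training).** In Example 1, let $w_t$ be the shortest vector satisfying $\langle w_t,x\rangle=\langle w_{t-1},x\rangle$ for all $x\in S_t$. With probability at least $1-\delta$, for every splitting with $\sigma=0$,

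$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\sqrt{R^2+1}\;T\Delta_\parallel+\rho R\,\frac{3\sqrt T+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

**Comparison with Wang et al. (2022).** For neural networks, Theorem 1(a) reduces the sampling term of (1) by a factor of $\sqrt T$, up to logarithms. The sample size per domain needed to control this term falls from order $T^2$ to order $T$. In Theorem 2, their confidence term $T\sqrt{\log(1/\delta)/n}$ also loses its factor of $T$.

By (6), the unadapted classifier $h_0$ satisfies both (1) and part (a). Parts (b) and (c), and Theorem 2, can give a much smaller error than $h_0$ attains. Example 3 below shows such a case.

### 4.4 Optimal Path of Gradual Self-Training

Let $(X_u)_{u\in[0,1]}$ be a random twice continuously differentiable curve in the unit ball, and let $Y$ be a label. Suppose that there are deterministic subspaces $V_{(u)}$, with projections $P_{(u)}$, such that almost surely

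$$X_u\in V_{(u)},\qquad\|\dot X_u\|\le K,\qquad\|\ddot X_u\|\le K^2,\qquad\|P_{(u)}\dot X_u\|\le\Lambda .$$

Let $\mu_t$ be the law of $(X_{t/T},Y)$. We call the path *transverse* if $\Lambda=0$.

Transverse paths can travel far. Let $X_0$ have any distribution in a subspace $V$ with $\dim V\le d/2$, and let $M:V\to V^\perp$ be a linear isometry. Then $X_u=\cos(\pi u)X_0+\sin(\pi u)MX_0$ is transverse and ends at $-X_0$.

**Corollary 1 (Smooth Paths).** In the setting of Theorem 1(b) with $\lambda=4/n$, with probability at least $1-\delta$,

$$\varepsilon_T(h_T)\le\varepsilon_0(h_0)+\rho\Big[\sqrt{R^2+1}\,\Lambda+\frac{\sqrt{R^2+1}\,(2K+K^2)+\beta K^2}{2T}+2\sqrt{\frac{TD\Gamma}n}\Big].$$

In the setting of Theorem 2, the same bound holds with $\beta=0$ and with the sampling term of that theorem.

On a transverse path, the increase in error is thus $O(1/T)+\widetilde O(\sqrt{T/n})$. Balancing the two terms gives

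$$T^*\asymp n^{1/3},\qquad \varepsilon_{T^*}(h_{T^*})\le\varepsilon_0(h_0)+\widetilde O(n^{-1/3}),$$

even when the source and target are a constant distance apart. On such a path, the shift term of (1) stays bounded away from zero for every $T$ and $n$.

## 5 Tightness and Examples

The next theorem shows that the change to the algorithm is needed, and that both terms of the trade-off occur.

**Theorem 3 (Lower Bounds).** Consider Example 1 with $R=1$, $\ell(\hat y,y)=|\hat y-y|$ and $d\ge2+50(nT)^2$. For each statement below, there are a path and a source classifier for which it holds with probability at least $0.99$.

**(i)** If $T\le2\sqrt n$, the path has $\Delta=0$, and some sequence of exact minimizers of (3) satisfies
$$\varepsilon_T(h_T)-\varepsilon_0(h_0)=T/\sqrt{8n}.$$

**(ii)** The path has $\Delta=0$. Minimum-norm self-training, and (4) with any admissible $\Psi$ and any $\lambda>0$, satisfy
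$$\varepsilon_T(h_T)-\varepsilon_0(h_0)\ge\sqrt{\min\{T,n\}/(8n)}.$$

**(iii)** The path is transverse with $K=1$, and all the algorithms in (ii) satisfy
$$\varepsilon_T(h_T)-\varepsilon_0(h_0)\ge1/(6T).$$

By (i), no analysis that covers all solutions of (3) can improve the order $T/\sqrt n$. A stationary path is transverse, so (ii), (iii) and Corollary 1 determine the worst case of minimum-norm self-training over transverse paths with $K=1$ in arbitrary dimension. For $T\le n$ and constant confidence, the increase in error is

$$\Theta\big(1/T+\sqrt{T/n}\big).$$

For $T>n$ it is of constant order. Hence $n^{1/3}$ is the optimal order of $T$ for the worst-case error itself.

No algorithm can remove the term $T\Delta_\parallel$. Put all inputs at one unit vector, and let the probability of the label $-1$ rise from $0$ to $\tau\le1/2$. Then $T\Delta_\parallel=2\tau$ and the source error can be zero, while every classifier has absolute loss at least $2\tau$ on the target.

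Finally, minimizing (1) over paths suggests following a Wasserstein geodesic. This can be a poor choice for the actual error.

**Example 3 (The Geodesic Can Fail).** Take linear models with $d=2$, $R=2$ and the absolute loss. Let $Y$ be a uniform sign, $X_0=(Y/2,0)$, $X_1=-X_0$ and $w_0=(2,0)$. The source classifier has source error $0$ and target error $2$.

The $W_2$ geodesic is $X_u=(1-2u)X_0$, because moving an input costs $1$ and changing its label costs $2$. Along it, minimum-norm self-training outputs $w_0$ or $0$. Its target error is at least $1$ for all $T$ and $n$.

Along the longer path $X_u=\frac Y2(\cos\pi u,\sin\pi u)$, each step projects $w_{t-1}$ onto the next data line. For $T\ge3$, the target error is $1-\cos^T(\pi/T)\le\pi^2/(2T)$.

## 6 Conclusion and Discussion

Regularization improves both leading terms in the error bound for gradual self-training. Sampling errors accumulate as $\sqrt{T/n}$, and for smooth isotropic classes the shifts normal to the data cost only their squares. This suggests choosing intermediate domains with small tangential length, even if the total path becomes longer.

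The results have several limits. Like the proof of Wang et al., ours treats real-valued pseudo-labels and does not cover hard labels. The regularizer of Lemma 2 need not be efficiently computable. Its range depends on the sequential Rademacher complexity, which can exceed the i.i.d. one. Theorem 3 concerns self-training and is not a minimax bound over all algorithms, and we do not claim that the dependence on $\sigma$ is sharp.

## References

- Aharonov, Y. and Vardi, M. (1980). Meaning of an individual "Feynman path". *Physical Review D* 21.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Chen, Z. et al. (2026). Rethinking the flow-based gradual domain adaptation: A semi-dual optimal transport perspective. arXiv:2602.01179.
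- Evron, I., Moroshko, E., Ward, R., Srebro, N. and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- Gopalan, R., Li, R. and Chellappa, R. (2011). Domain adaptation for object recognition: An unsupervised approach. *ICCV*.
- He, Y., Wang, H., Li, B. and Zhao, H. (2024). Gradual domain adaptation: Theory and algorithms. *JMLR* 25(361).
- Kumar, A., Ma, T. and Liang, P. (2020). Understanding self-training for gradual domain adaptation. *ICML*.
- Mobahi, H., Farajtabar, M. and Bartlett, P. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20.
- Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NeurIPS*.
- Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Online learning via sequential complexities. *JMLR* 16.
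- Saberi, A. H. et al. (2024). Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning.* Cambridge University Press.
- Srebro, N., Sridharan, K. and Tewari, A. (2011). On the universality of online mirror descent. *NeurIPS*.
- Wang, H., Li, B. and Zhao, H. (2022). Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*.
- Wu, M., Yang, A. Y. and Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.
- Zhuang, Z., Zhang, Y. and Wei, Y. (2024). Gradual domain adaptation via gradient flow. *ICLR*.

## Appendix A. Proofs

### A.1 Helper Facts

**(F1)** Definition 3 at $m=1$ gives $\|f-g\|_\infty\le2B$ for all $f,g\in\mathcal H$. Trees that are constant on each level show that the i.i.d. Rademacher complexity on $n$ points is at most $B/\sqrt n$.

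**(F2)** Fix $h$, and let
$$Z=\sup_{f\in\mathcal F}\Big(\mathbb E_\mu|f-h|-\frac1n\sum_i|f(x_i)-h(x_i)|\Big)$$
for i.i.d. $x_i\sim\mu$. By symmetrization and contraction, $\mathbb EZ$ is at most twice the Rademacher complexity of $\mathcal F$. If $|f-h|\le c$ for all $f\in\mathcal F$, McDiarmid's inequality gives $\Pr(Z-\mathbb EZ>z)\le e^{-2nz^2/c^2}$. See Shalev-Shwartz and Ben-David (2014, Ch. 26).

**(F3)** The objective in (4) is strictly convex and lower semicontinuous on a compact convex set, so it has a unique minimizer $f$. Uniqueness and compactness make $f$ continuous, and hence measurable, in the teacher $h$ and the sample $S$. Compare $f$ with $f+s(g-f)$, use convexity of $\Psi$, and let $s\downarrow0$. This gives

$$\lambda\big(\Psi(f)-\Psi(g)\big)\le\langle f-h,\;g-f\rangle_S\qquad\text{for all }g\in\mathcal H.\tag{9}$$

### A.2 Proof of Lemma 1 (Error Difference)

Under any coupling, the error difference is at most $\rho\,\mathbb E\big[|h(x+v)-h(x)|+|y'-y|\big]$. Since $R\|v\|+|y'-y|\le\sqrt{R^2+1}\,\|(v,y'-y)\|$ and $W_1\le W_p$, we obtain (6).

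For (7), note that $h^+$ has a $\beta$-Lipschitz gradient and that $h^+=h^+\circ Q$. Thus $\nabla h^+(z)=Q\nabla h^+(z)$ for $z\in V\cap\mathcal X$, which means $P^\perp\nabla h^+(z)=0$. Comparing an arbitrary $z\in\mathcal X$ with $Pz$ gives

$$\|P^\perp\nabla h(z)\|\le\kappa_V(h)+\beta\|P^\perp z\|.$$

Integrate the gradient along $z=x+sv$ for $s\in[0,1]$, where $\|P^\perp z\|\le\sigma+s\|P^\perp v\|$. Then

$$|h(x+v)-h(x)|\le R\|Pv\|+(\kappa_V(h)+\beta\sigma)\|P^\perp v\|+\tfrac\beta2\|P^\perp v\|^2 .$$

Combining $R\|Pv\|$ and $|y'-y|$ as before proves (7). ∎

### A.3 Proof of Lemma 2 (Existence of a Regularizer)

If $B=0$, then $\mathcal H$ is a single function and there is nothing to prove. Assume $B>0$.

**Potentials.** Let $\xi$ range over finite linear combinations of the evaluations $\mathrm{ev}_x:h\mapsto h(x)$. For $0\le k\le nT$, define

$$\Phi_k(\xi)=\sup_{\mathbf x}\mathbb E\sup_{h\in\mathcal H}\Big[\xi(h)+\sum_{i=1}^k\zeta_ih(\mathbf x_i(\zeta))\Big],\qquad u_k(f)=\inf_\xi\big[\Phi_k(\xi)-\xi(f)\big].$$

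As an infimum of continuous affine functions, $u_k$ is concave and upper semicontinuous. Choosing $h=f$ shows that $\Phi_k(\xi)\ge\xi(f)$. Choosing $\xi=0$ then gives $0\le u_k\le B\sqrt k$. An orthogonal map preserving $\mathcal X$ and $\mathcal H$ permutes the trees and the functionals $\xi$, so it leaves $u_k$ invariant.

Fixing the root of the tree at $x$, we get for all $f,g\in\mathcal H$

$$\begin{aligned}\Phi_{k+1}(\xi)&\ge\tfrac12\Phi_k(\xi+\mathrm{ev}_x)+\tfrac12\Phi_k(\xi-\mathrm{ev}_x)\\&\ge\frac{u_k(f)+u_k(g)}2+\xi\Big(\frac{f+g}2\Big)+\frac{f(x)-g(x)}2 .\end{aligned}$$

Put $\eta=\|f-g\|_\infty$. Optimizing over $\xi$, $x$ and the order of $f,g$ yields

$$u_{k+1}\Big(\frac{f+g}2\Big)\ge\frac{u_k(f)+u_k(g)}2+\frac\eta2.\tag{10}$$

**One scale.** Let $\bar u_m=\frac1m\sum_{k=1}^mu_k$, which takes values in $[0,B\sqrt m]$. Average (10) over $k=0,\dots,m-1$, and use $u_0\ge0$ and $u_m\le B\sqrt m$. Together with concavity, this gives

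$$\bar u_m\Big(\frac{f+g}2\Big)-\frac{\bar u_m(f)+\bar u_m(g)}2\ge\Big(\frac\eta2-\frac B{\sqrt m}\Big)_+ .\tag{11}$$

**All scales.** Set $J=\lfloor\log_4(nT)\rfloor$, $\gamma_j=B2^{-j}$ and $\alpha=4\gamma_J$. Define

$$\Psi_1=3\sum_{j=0}^J\big(B^2-\gamma_j\bar u_{4^j}\big).$$

This function is convex, lower semicontinuous and invariant, with values in $[0,3(J+1)B^2]$.

Suppose $\eta\ge\alpha$, and let $j\le J$ be the first index with $\gamma_j\le\eta/4$. By (F1), $\eta\le2B$, so $j\ge1$ and $\gamma_j>\eta/8$. By (11),

$$\frac{\Psi_1(f)+\Psi_1(g)}2-\Psi_1\Big(\frac{f+g}2\Big)\ge3\gamma_j\Big(\frac\eta2-\gamma_j\Big)\ge\frac{9\eta^2}{64}\ge\frac{\eta^2}8 .$$

**Strict convexity.** Take a probability measure with full support on $\mathcal X$. Average it over the compact group of orthogonal maps preserving $\mathcal X$, and call the result $\nu$. Define

$$\Psi(f)=\Psi_1(f)+B^2\,\frac{\int f^2\,d\nu}{\max_{y\in\mathcal Y}y^2}.$$

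This function is strictly convex and retains the other properties. Its values lie in $[0,(3J+4)B^2]\subseteq[0,D]$. Finally, $\alpha^2=16B^24^{-J}\le64B^2/(nT)\le D/(nT)$. ∎

### A.4 Proof of Proposition 1 (Dissipation and Stability)

The first inequality is (9) with $g=h$.

For the second, let $S'$ be $S$ with $x_1$ replaced by an independent draw $x'$, and let $f'$ be the student on $S'$. Write $r=f-h$, $r'=f'-h$ and $\eta=\|f-f'\|_\infty$. Apply (9) to both students with $g=(f+f')/2$, and add the two inequalities:

$$\lambda\big(\Psi(f)+\Psi(f')-2\Psi(g)\big)\le\tfrac12\langle r,f'-f\rangle_S+\tfrac12\langle r',f-f'\rangle_{S'}.$$

Each shared point $x_i$ contributes $-(f-f')(x_i)^2/(2n)\le0$ to the right side. If $\eta\ge\alpha$, it follows that

$$\frac{\lambda\eta^2}4\le\frac\eta{2n}\big(|r(x_1)|+|r'(x')|\big).$$

Since $n\lambda\ge4$, we have in all cases $\eta\le\alpha+\frac12(|r(x_1)|+|r'(x')|)$. Therefore

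$$|r(x')|\le|r'(x')|+\eta\le\tfrac32|r'(x')|+\tfrac12|r(x_1)|+\alpha .$$

By independence, $\mathbb E\,r(x')^2=\mathbb E\|r\|_\mu^2$. By exchangeability, $\mathbb E\,r(x_1)^2=\mathbb E\,r'(x')^2=\mathbb E\|r\|_S^2$. Minkowski's inequality gives

$$\big(\mathbb E\|r\|_\mu^2\big)^{1/2}\le2\big(\mathbb E\|r\|_S^2\big)^{1/2}+\alpha.$$

The claim follows from $(2a+b)^2\le5(a^2+b^2)$. ∎

### A.5 Proof of Proposition 2 (Accumulated Retraining Error)

Let $r_t=h_t-h_{t-1}$, and let $\mathcal F_t$ be generated by $S_1,\dots,S_t$. The first inequality in (8) telescopes to

$$\sum_{t=1}^T\|r_t\|_{S_t}^2\le\lambda D\qquad\text{for every realization.}\tag{12}$$

We have $A_s\le\|r_s\|_{\mu_s}$ and $T\alpha^2\le D/n\le\lambda D/4$. Apply the second inequality in (8) conditionally on $\mathcal F_{s-1}$, and sum over $s$. For every $t\ge0$,

$$\mathbb E\Big[\sum_{s>t}A_s^2\;\Big|\;\mathcal F_t\Big]\le5(\lambda D+T\alpha^2)\le\tfrac{25}4\lambda D.\tag{13}$$

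The bound in expectation follows from the case $t=0$ and Cauchy–Schwarz.

**Single rounds.** Put $l=\log(2T/\delta)$. Conditionally on $\mathcal F_{t-1}$, use (F1) and (F2) with $h=h_{t-1}$ and $c=2B$. With probability at least $1-\delta/(2T)$,

$$A_t\le\|r_t\|_{S_t}+\frac{2B}{\sqrt n}\big(1+\sqrt{l/2}\big)\le\sqrt{\lambda D}\,\big(2+\sqrt{l/2}\big),$$

where we used (12) and $\lambda D\ge4B^2/n$. Thus, with probability at least $1-\delta/2$, every $A_t^2$ is at most $b:=\lambda D(8+l)$.

**All rounds.** We use a standard stopping argument. Let $Y_t=\min\{A_t^2,b\}$. Divide time into consecutive blocks, closing each block as soon as its sum of $Y_t$ reaches $17\lambda D$. The closing times are stopping times.

By (13) and Markov's inequality, given the past at the start of a block, that block closes by time $T$ with probability at most $25/68<1/e$. Hence $k=\lceil\log(2/\delta)\rceil$ blocks close with probability at most $\delta/2$. Otherwise there are at most $\min\{k,T\}$ nonempty blocks, and each has sum at most $17\lambda D+b=\lambda D(25+l)$.

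On the intersection of the two events, $\sum_tA_t^2\le\lambda D\Gamma$. Cauchy–Schwarz completes the proof. ∎

### A.6 Proof of Proposition 3 (Flatness in Normal Directions)

Write $\kappa=\kappa_V(f)$, which is at most $R$. The function $f^-$ vanishes on $V$, so $\|f^-\|_S\le\kappa\sigma$. Apply (9) with $g=f^+=f-f^-\in\mathcal H$. With $a=\sigma\|f-h\|_S/\lambda$, invariance of $\Psi$ gives

$$\frac{\Psi(f)+\Psi(f\circ Q)}2-\Psi(f^+)=\Psi(f)-\Psi(f^+)\le a\kappa .$$

If $\sigma=0$, strict convexity forces $f=f\circ Q$, so $\kappa=0$.

In general, $\|f-f\circ Q\|_\infty=2\|f^-\|_\infty$. By admissibility, either $2\|f^-\|_\infty<\alpha$ or $\|f^-\|_\infty^2/2\le a\kappa$. In both cases,

$$\|f^-\|_\infty\le\alpha/2+\sqrt{2a\kappa}.$$

We pass from values to gradients by a Landau-type inequality. For $z\in\mathcal X$ and a unit vector $u$, the points $(1-q)z\pm qu$ lie in $\mathcal X$. Since $\nabla f^-$ is $\beta$-Lipschitz, a central difference gives

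$$|\langle\nabla f^-((1-q)z),u\rangle|\le\|f^-\|_\infty/q+\beta q/2 .$$

Moving from $(1-q)z$ to $z$ adds at most $\beta q$. Hence

$$\kappa\le\frac\alpha{2q}+\frac{\sqrt{2a\kappa}}q+\frac{3\beta q}2\le\frac\alpha{2q^2}+\frac\kappa2+\frac a{q^2}+\frac{3\beta q}2 .$$

Rearranging proves the claim. ∎

### A.7 Proof of Theorem 1 (Generalization Bound)

Work on the event of Proposition 2. The second sum in (5) is then at most $\rho\sum_tA_t\le\rho\sqrt{T\lambda D\Gamma}$. Almost surely, each $S_t$ also lies in the support of the input marginal of $\mu_t$. It is therefore within $\sigma$ of $V_t$ for all splittings at once. It remains to bound the first sum in (5).

**(a)** Sum (6) over $t$.

**(b)** Let $\kappa_t=\kappa_{V_t}(h_t)$, and note that $\kappa_0=0$. Apply (7) to $h_{t-1}$, $V_{t-1}$ and $\pi_t$, and sum over $t$. By Cauchy–Schwarz, the first sum in (5) is at most

$$\rho\Big[\sqrt{R^2+1}\,T\Delta_\parallel+\frac\beta2T\Delta_\perp^2+(\bar\kappa+\beta\sigma)T\Delta_\perp\Big],\qquad\bar\kappa^2=\frac1T\sum_{t=0}^{T-1}\kappa_t^2 .$$

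If $\sigma=0$, Proposition 3 gives $\bar\kappa=0$. Otherwise, Proposition 3, Minkowski's inequality and (12) give $\bar\kappa\le\omega/q^2+3\beta q$ for every $q\in(0,1]$.

Take $q=1$ if $\omega\ge\beta$. Take $q=(\omega/\beta)^{1/3}$ if $0<\omega<\beta$, and let $q\downarrow0$ if $\omega=0$. In each case, $\bar\kappa\le\omega+4(\beta^2\omega)^{1/3}$.

**(c)** Fix $1\le t<T$, and let $U$ be an orthogonal map that fixes $V_t$ pointwise. Then $h_t\circ U$ and $h_t$ have the same objective value in (4), so $h_t\circ U=h_t$ by uniqueness.

For any fixed $z$ and random vector $Z$ with $z,z+Z\in\mathcal X$, induction over the layers shows that

$$\mathbb E|f(z+Z)-f(z)|\le R\sup_{\|u\|\le1}\mathbb E|\langle u,Z\rangle|\qquad\text{for all }f\in\mathcal H.$$

Indeed, $\phi$ does not increase differences, each layer's weights multiply the bound by at most $R_{i+1}$, and the inequality passes to uniform limits.

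Let $x\in V_t$ and $x'=x+v$. Take $z=P_tx'$, and let $Z$ be uniform on the sphere of radius $\|P_t^\perp v\|$ in $V_t^\perp$. By invariance, $h_t(z+Z)=h_t(x')$. Also $\mathbb E\langle u,Z\rangle^2\le\|P_t^\perp v\|^2/k$ for $\|u\|\le1$. Hence

$$|h_t(x')-h_t(x)|\le R\|P_tv\|+R\|P_t^\perp v\|/\sqrt k .$$

This also holds for $t=0$, since $P_0=I$. Add the label term as in A.2 and sum over $t$. ∎

### A.8 Proof of Theorem 2 (Minimum-Norm Self-Training)

The vector $w_t$ is the orthogonal projection of $w_{t-1}$ onto the span of $S_t$. Thus $w_t\in V_t$ and $\kappa_{V_t}(h_t)=0$. By (7) with $\beta=0$, the first sum in (5) is at most $\rho\sqrt{R^2+1}\,T\Delta_\parallel$. By Pythagoras, $\sum_t\|w_t-w_{t-1}\|^2\le R^2$.

Define the independent nonnegative variables

$$Z_t=\sup_{\|u\|\le1}\Big(\mathbb E_{\mu_t}|\langle u,x\rangle|-\frac1n\sum_{x\in S_t}|\langle u,x\rangle|\Big).$$

Since $w_t-w_{t-1}$ is orthogonal to $S_t$, we have $A_t\le\|w_t-w_{t-1}\|Z_t$. Hence $\sum_tA_t\le R(\sum_tZ_t^2)^{1/2}$.

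By (F2), $\mathbb EZ_t\le2/\sqrt n$, and $G_t=(Z_t-\mathbb EZ_t)_+$ satisfies $\Pr(nG_t^2>z)\le e^{-2z}$. Therefore $\mathbb Ee^{nG_t^2}\le2$. By independence and Markov's inequality, $n\sum_tG_t^2\le T\log2+\log(1/\delta)$ with probability at least $1-\delta$. On this event,

$$\Big(\sum_tZ_t^2\Big)^{1/2}\le\frac{2\sqrt T+\sqrt{T\log2+\log(1/\delta)}}{\sqrt n}\le\frac{3\sqrt T+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

Substituting into (5) completes the proof. ∎

### A.9 Proof of Corollary 1 (Smooth Paths)

Couple consecutive domains along the curve, and take $V_t=V_{(t/T)}$ for $t\ge1$, so that $\sigma=0$. Every step has $\|v\|\le K/T$, which gives $T\Delta_\perp^2\le K^2/T$.

For $t\ge2$, Taylor's theorem gives $\|P_{t-1}v\|\le\Lambda/T+K^2/(2T^2)$. The first step contributes at most $K/T$. Thus $T\Delta_\parallel\le\Lambda+(2K+K^2)/(2T)$. Apply Theorem 1(b) or Theorem 2. ∎

### A.10 Proof of Theorem 3 (Lower Bounds)

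**Construction.** Let $m=50(nT)^2$. For $\Omega\in\{0,1\}$, let $a(u)=(\cos\Omega u,\sin\Omega u)$ lie in the plane of the first two coordinates. Let $e_1,\dots,e_m$ be orthonormal vectors orthogonal to this plane. For $0<s\le1/\sqrt2$, define

$$X_u=sY\,a(u)+e_I/\sqrt2,$$

where the sign $Y$ and the index $I\in\{1,\dots,m\}$ are independent and uniform. This path is transverse with $K=1$ for $V_{(u)}=\operatorname{span}\{a(u),e_1,\dots,e_m\}$. It has $\Delta=0$ when $\Omega=0$.

Put $a_t=a(t/T)$ and $c_t=\langle w_t,a_t\rangle$. Predictions lie in $[-1,1]$, so

$$\varepsilon_t(h_t)=1-\mathbb E\big[Y\langle w_t,X_{t/T}\rangle\big]=1-s\,c_t.\tag{14}$$

With probability at least $1-(nT)^2/(2m)=0.99$, all $nT$ sampled indices are distinct. We work on this event. In round $t$, write $y_i$ and $I_i$ for the signs and indices of the sample.

**(i)** Take $\Omega=0$, $s=1/\sqrt2$, $w_0=a_0/2$ and $\eta=1/(2\sqrt n)$. Define

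$$w_t=\big(\tfrac12-t\eta\big)a_0+\eta\sum_{i=1}^ny_ie_{I_i}.$$

For $t\le2\sqrt n$, we have $\|w_t\|^2\le1/2$. At the $i$th point of $S_t$, both $w_t$ and $w_{t-1}$ predict $y_i\big(\frac12-(t-1)\eta\big)/\sqrt2$. Hence $w_t$ has zero loss in (3). By (14), the error increases by $sT\eta=T/\sqrt{8n}$.

**Reduction for (ii) and (iii).** On this class, an admissible $\Psi$ is a strictly increasing function of $\|w\|$, by invariance and strict convexity. The solution $w_t$ of (4) therefore minimizes the squared loss over the ball of radius $\|w_t\|$. By Lagrange multipliers, it is zero, a ridge solution, or an interpolant. In the last case, it is the interpolant of minimum norm. Each algorithm in (ii) is thus ridge regression with a possibly data-dependent parameter $\lambda_t\in[0,\infty]$.

Take $w_0=a_0$. Inductively, $w_{t-1}$ equals $c_{t-1}a_{t-1}$ plus a combination of previously sampled vectors $e_j$. With $\mathbf y=(y_i)_i$, the vector of pseudo-labels on $S_t$ is $s\,c_{t-1}\cos(\Omega/T)\,\mathbf y$.

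The Gram matrix of $S_t$ is $s^2\mathbf y\mathbf y^\top+\frac12\mathrm{Id}$, and $\mathbf y$ is an eigenvector with eigenvalue $ns^2+\frac12$. Consequently,

$$w_t=\frac{s\,c_{t-1}\cos(\Omega/T)}{ns^2+\frac12+n\lambda_t}\sum_iy_ix_i,\qquad 0\le c_t\le c_{t-1}\cos(\Omega/T)\,\frac{2ns^2}{2ns^2+1}.\tag{15}$$

This also completes the induction.

**(ii)** Take $\Omega=0$ and $s^2=k/(2n)$, where $k=\min\{T,n\}$. By (15), $c_T\le(1+1/k)^{-T}\le1/2$. By (14), the error increases by at least $s/2=\sqrt{k/(8n)}$.

**(iii)** Take $\Omega=1$ and $s=1/\sqrt2$. By (15),

$$c_T\le\cos^T(1/T)\le e^{-1/(2T)}\le1-\frac1{4T}.$$

By (14), the error increases by at least $1/(4\sqrt2\,T)\ge1/(6T)$. ∎
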